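\documentclass[prl,aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\spn}{\mathrm{span}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}

\begin{document}

\title{Exponential Size of Exact 1-Layer Restricted Boltzmann Machines for Non-Jastrow Clustered CFT Wave Functions at Generic Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chiral boson CFT correlator wave functions of $N$ spins are exact 1-layer restricted Boltzmann machines with $\mathcal O(N^2)$ hidden spins. We ask which other correlators share this property, and prove a dichotomy for lattice states built from $(k,r)$-clustered polynomials. For $k=1$ the state is of Jastrow type. For every $k\ge2$, which includes the Moore--Read and Read--Rezayi states, the half-filled state needs $\Omega(2^{N/(24k)})$ hidden spins for almost every choice of site positions. The bound applies to exact representations and to limits of representations at fixed $N$. It allows any complex weights and any connectivity, and uses no complexity assumption. With two layers, $\mathcal O(N^2)$ hidden spins suffice for the Read--Rezayi states. The method also gives exponential bounds, in almost every site-dependent local basis, for the chiral boson states themselves and for every normal translation invariant MPS of bond dimension at least two, including the AKLT state. As a consequence, every eigenstate of almost every nearest neighbor spin-$\frac12$ Hamiltonian on an even ring needs exponentially many hidden spins.
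\end{abstract}

\maketitle

\paragraph*{Introduction}

A 1-layer restricted Boltzmann machine (RBM) is a variational wave function in which the visible spins are correlated through a single layer of hidden spins \cite{CarleoTroyer}. We use the general form
\begin{equation}\label{eq.RBM}
\psi(s)=\prod_{i=1}^N a_i(s_i)\prod_{j=1}^M\ \sum_{h_j=1}^{q}\ \prod_{i=1}^N W_{ij}(s_i,h_j),
\end{equation}
where (i) each visible spin $s_i$ takes $d$ values; (ii) each hidden spin $h_j$ takes $q\ge2$ values, with $q$ fixed throughout; (iii) $a_i(s_i)$ and $W_{ij}(s_i,h_j)$ are arbitrary nonzero complex numbers, the exponentials of the biases and weights. A 2-layer RBM has a second layer of hidden spins coupled to the first.

Several known constructions send weights to infinity. We therefore let $\RR_M$ be the closure of the set of functions in Eq.~\eqref{eq.RBM}, and define
\begin{equation}
\MM(\psi)=\min\{M:\psi\in\RR_M\}.
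\end{equation}
With fewer than $\MM(\psi)$ hidden spins, the fidelity with $\psi$ stays bounded away from one, whatever the weights.

Jastrow states, and hence lattice Laughlin states, have $\MM=\mathcal O(N^2)$ \cite{Glasser}, and even $\mathcal O(N)$ with diverging weights \cite{PeiClarkJ}. He, Zheng, Bernevig and Sierra \cite{HZBS} wrote the chiral boson correlator states of Ref.~\cite{CiracSierra} as 1-layer RBMs and studied them by a cumulant expansion. They also wrote the AKLT state as a 2-layer RBM, and showed that two layers with $\mathcal O(N)$ hidden spins approximate any matrix product state (MPS) of fixed bond dimension arbitrarily well (see also Ref.~\cite{HuangMoore}). This raises two questions. Does one layer suffice for any CFT besides the free boson? When is the second layer necessary?

Earlier obstructions come with extra hypotheses. Refs.~\cite{Chen,Zheng,Paul} restrict the connectivity of the RBM. Ref.~\cite{Martens} treats real weights of bounded size. The depth separations of Refs.~\cite{GaoDuan,Reinhart} assume that the polynomial hierarchy does not collapse. They rest on the hardness of computing amplitudes, so they cannot apply to a Pfaffian or an MPS. We know of no earlier superpolynomial lower bound on $\MM$ for a CFT correlator state.

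In this paper we prove exponential lower bounds without these hypotheses, for generic site positions or generic local bases. The bounds come from the way the zeros of the amplitudes move when the parameters of the state are varied. The proofs are in sections A--E of the supplementary material.

\paragraph*{Clustered Correlator States by RBM}

Let a chiral field obey $\mathbb Z_k$ fusion rules. Its $n$-point function, multiplied by a suitable power $\prod_{i<j}(z_i-z_j)^{r/k}$, is a symmetric polynomial \cite{MooreRead,ReadRezayi}. We use one property of such correlators: when $k$ or $2k$ fields come together, the leading term of their operator product is the identity.

\begin{definition}\label{def.cluster}
Let $k,r$ be positive integers. A \emph{$(k,r)$-clustered family} is a sequence of symmetric, homogeneous, translation invariant polynomials $P_n(z_1,\ldots,z_n)$, $n=0,k,2k,\ldots$, with $P_0=P_k=1$, such that for $n'\in\{k,2k\}$ and all $n$,
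\begin{multline}\label{eq.cluster}
\lim_{\epsilon\to0}\epsilon^{-\deg P_{n'}}P_{n'+n}(w+\epsilon\zeta_1,\ldots,w+\epsilon\zeta_{n'},z)\\
=P_{n'}(\zeta)\,P_n(z)\prod_{i=1}^n(w-z_i)^{rn'/k}.
\end{multline}
\end{definition}

The case $n'=k$ is the clustering condition of Bernevig and Haldane \cite{BH}. Unitarity is not assumed. For $k=1$ the definition forces the Laughlin polynomial $\prod_{i<j}(z_i-z_j)^r$. The Read--Rezayi polynomials, in the form of Ref.~\cite{CGT}, are
\begin{equation}\label{eq.RR}
P_n=(k!)^{-n/k}\sum_{c}\ \prod_{i<j:\ c_i=c_j}(z_i-z_j)^2,
\end{equation}
where $c$ runs over the colorings with $n/k$ particles of each of $k$ colors. They satisfy Eq.~\eqref{eq.cluster} with $r=2$, because the lowest power of $\epsilon$ comes from the colorings that are balanced inside the cluster. The case $k=2$ is the Moore--Read Pfaffian.

Place $N$ sites at distinct points $w_1,\ldots,w_N\in\C$, with occupations $s_i\in\{0,1\}$. The lattice state is
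\begin{equation}\label{eq.state}
\psi_w(s)=\delta\Big(\sum_i s_i-n\Big)\,J(s)\,P_n(\{w_i:s_i=1\}).
\end{equation}
Here $J$ is any \emph{Jastrow factor}, by which we mean a nowhere vanishing product of one-spin and two-spin functions. It may depend on $w$ in any way, and it accounts for the boson that carries the charge.

\begin{theorem}\label{thm.main}
Fix a $(k,r)$-clustered family, and let $n\le N$ be a multiple of $k$.

(a) If $k=1$, then $\MM(\psi_w)\le N^2$ for all $w$ and $J$.

(b) If $k\ge2$, then for all $w$ outside the zero set of a nonzero polynomial, and for all $J$,
\begin{equation}\label{eq.main}
\MM(\psi_w)\ \ge\ c\,2^{\min(n,N-n)/(12k)}-N^2 ,
\end{equation}
where $c>0$ depends only on the family and on $q$.
\end{theorem}

In particular, Eq.~\eqref{eq.main} holds for almost every arrangement of the sites in the plane, on a line, or on a circle. An arbitrarily small random displacement of the sites of a lattice is enough. The half-filled Moore--Read state then needs $\Omega(2^{N/48})$ hidden spins, although each amplitude is a single Pfaffian.

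\paragraph{1. The Mechanism:}
Suppose that a whole family of states lies in $\RR_M$. A derivative of $\log\psi$ of order $\ell$ in the parameters is a sum of cumulants of single hidden spins, multiplied by polynomials of degree at most $\ell$ in the visible spins. We show that this limits the dimension of the space spanned by products of the velocities of the zeros. For $k=1$ the zeros are pinned to the particles. For $k\ge2$ they are not: a small cluster of particles displaces a distant zero, and the displacements caused by two merging clusters do not add. Many such pairs of clusters violate the dimension limit unless $M$ is exponentially large.

\paragraph{2. Two Layers:}
The colors in Eq.~\eqref{eq.RR} can serve as a second hidden layer. With $c_{i\alpha}\in\{0,1\}$, $1\le\alpha\le k$, the Read--Rezayi state is proportional to
\begin{multline}
J(s)\sum_{\{c_{i\alpha}\}}\prod_i\delta\Big(s_i-\sum_\alpha c_{i\alpha}\Big)\\
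\times\prod_\alpha\Big[\delta\Big(\sum_ic_{i\alpha}-\frac nk\Big)\prod_{i<j}(w_i-w_j)^{2c_{i\alpha}c_{j\alpha}}\Big].
\end{multline}
By Property~\ref{prop.basic} in section A, the product of all the factors is a 1-layer RBM in the variables $(s,c)$ with $\mathcal O(N^2)$ hidden spins. Moving the $c_{i\alpha}$ to a second layer, as in Ref.~\cite{HZBS}, gives an exact 2-layer RBM of size $\mathcal O(N^2)$. Theorem~\ref{thm.main} is thus an exponential separation between one and two layers.

\paragraph*{Chiral Boson States and MPS in Other Bases}

The small RBM for $k=1$ also depends on the choice of spin basis. To show this, associate with a nonzero state $\Psi$ the multilinear form
\begin{equation}\label{eq.form}
f(\phi_1,\ldots,\phi_N)=\sum_s\Psi(s)\prod_i\phi_i(s_i),\qquad \phi_i\in\C^d.
\end{equation}
Choose disjoint sets of sites $A,B$, one directional derivative $\partial_i$ in each $\phi_i$, and a point where $f=0$. The \emph{nodal rank} $\rho(\Psi)$ is the largest rank of the matrix $(\partial_i\partial_jf)_{i\in A,j\in B}$ over all these choices. Its entries are the amplitudes for changing two spins in a product state orthogonal to $\Psi$.

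\begin{theorem}\label{thm.nodal}
For every nonzero $\Psi$ and almost every $g=g_1\otimes\cdots\otimes g_N$ with $g_i\in U(d)$,
\begin{equation}
\MM(g\Psi)\ \ge\ c\,2^{\rho(\Psi)/16}-1,
\end{equation}
where $c>0$ depends only on $q$.
\end{theorem}

We apply this to the states of Ref.~\cite{HZBS}. For even $N$ and $\alpha>0$, the chiral boson state is, up to one-spin factors,
\begin{equation}\label{eq.boson}
\delta\Big(\sum_is_i-\frac N2\Big)\prod_{i<j}\Big|\sin\frac{\pi(i-j)}N\Big|^{4\alpha s_is_j},\quad s_i\in\{0,1\}.
\end{equation}
The value $\alpha=\frac12$ gives the Haldane--Shastry state. An MPS $\Tr(T^{s_1}\cdots T^{s_N})$ of bond dimension $D$ is \emph{normal} if the products of some fixed length $L$ span all $D\times D$ matrices.

\begin{theorem}\label{thm.examples}
(a) The state in Eq.~\eqref{eq.boson} has $\rho\ge\lfloor N/4\rfloor-4\alpha-2$.

(b) The AKLT state has $\rho\ge N/2-1$.

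(c) For every normal tensor $T$ with $D\ge2$ there is $c_T>0$ such that the MPS has $\rho\ge c_TN$ for all large $N$.
\end{theorem}

In almost every local basis these states therefore need $\Omega(2^{N/64})$, $\Omega(2^{N/32})$ and $2^{\Omega(N)}$ hidden spins, respectively. In contrast, Pei and Clark found a basis in which $2N$ hidden spins suffice for the AKLT state \cite{PeiClarkA}. Glasser \emph{et al.} asked whether some MPS provably requires an RBM of exponential size \cite{Glasser}. Theorem~\ref{thm.examples} answers this when the error is required to be arbitrarily small at fixed $N$.

\paragraph*{Eigenstates of Local Hamiltonians}

At $\alpha=\frac14$, Eq.~\eqref{eq.boson} is the ground state of the XX chain \cite{CiracSierra}. This single example controls the whole spectrum of a generic Hamiltonian.

\begin{theorem}\label{thm.ham}
Let $N$ be even and let $H=\sum_ih_{i,i+1}$ act on a ring of $N$ spin-$\frac12$'s. For almost every choice of the $N$ Hermitian operators $h_{i,i+1}$, every eigenstate of $H$ has $\MM\ge c\,2^{N/64}-1$ in the $S^z$ basis, where $c>0$ depends only on $q$.
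\end{theorem}

\paragraph*{Conclusion}

Among clustered correlator states at generic positions and at a fixed filling between zero and one, only the free boson has a 1-layer RBM of subexponential size. The chiral boson spin chain states lose this property in a generic local basis. Two questions remain open. Our bounds do not apply at a prescribed nonzero error, so they are consistent with the good numerical approximations of Ref.~\cite{HZBS}. They also use a number of generic parameters proportional to $N$, so they do not decide the case of a perfectly regular lattice or of the same basis on every site.

\clearpage
\onecolumngrid
\appendix

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{A. Cumulants and the Motion of Zeros}

In this appendix we bound the motion of the zeros of any holomorphic family of states in $\RR_M$. Measuring a function by the dimension of a space of derivatives, multiplied by low degree monomials, is an idea from arithmetic circuit complexity \cite{NW,Kayal}. Here the derivatives act on the parameters of the family, while the monomials are in the spins.

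\subsection*{Conventions}

We work with functions of $\nu$ bits $s\in\{0,1\}^\nu$. The polynomials of degree at most $\ell$ form a space of dimension $B(\nu,\ell)=\sum_{i\le\ell}\binom\nu i$. For a space $U$ of functions containing the constants, $U^{\ell}$ denotes the span of the pointwise products of $\ell$ elements of $U$. With $h$ the binary entropy, we use the standard estimates
\begin{equation}\label{eq.entropy}
\frac{2^{\nu h(\ell/\nu)}}{\nu+1}\le\binom\nu\ell\le B(\nu,\ell)\le2^{\nu h(\ell/\nu)},\qquad \ell\le\nu/2 .
\end{equation}

\begin{property}\label{prop.basic}
\begin{enumerate}
\item $\RR_M$ is a cone defined by polynomial equations, and $\RR_M\subset\RR_{M+1}$. The pointwise product of elements of $\RR_M$ and $\RR_{M'}$ lies in $\RR_{M+M'}$.
\item If $\psi\in\RR_M$ and each visible spin is replaced by a constant or by a function of one of $\nu$ bits, the resulting function of the bits lies in $\RR_M$.
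\item A Jastrow factor on $\nu$ bits is an exact RBM with $\binom\nu2$ hidden spins. If an integer linear form $\lambda(s)$ takes $K$ values, including $0$, then $\delta(\lambda(s))$ is an exact RBM with $K-1$ hidden spins.
\end{enumerate}
\end{property}

\begin{proof}
The image of a polynomial map is constructible, so its Euclidean closure is an algebraic variety. The rest of items 1 and 2 is immediate from Eq.~\eqref{eq.RBM}. For item 3, $e^{V\sigma\sigma'}=\cosh(V_1\sigma+V_2\sigma')$ for $\sigma,\sigma'=\pm1$ whenever $\cosh(V_1\pm V_2)=e^{\pm V}$ \cite{HZBS}. Finally, $\delta(\lambda)$ is proportional to $\prod_{v\ne0}(2^{\lambda}-2^v)$, where $v$ runs over the nonzero values of $\lambda$.
\end{proof}

\subsection*{The Dimension Bound}

The weights representing a family of states need not be finite or vary smoothly. The first lemma removes this difficulty.

\begin{lemma}\label{lem.lift}
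Let $F$ be a holomorphic map from a nonempty open set $O\subset\C^e$ to $\RR_M$. On some ball in $O$, $F$ is a uniform limit of families of the form of Eq.~\eqref{eq.RBM} whose weights are holomorphic and nonzero.
\end{lemma}

\begin{proof}
Let $\mathbb T$ be the complex torus of nonzero weights, and $\Phi:\mathbb T\to\RR_M$ the map in Eq.~\eqref{eq.RBM}. Embed $\mathbb T$ in a projective space and take the closure of the graph of $\Phi$. By resolution of singularities \cite{Hironaka}, we obtain a smooth variety $Y$, containing $\mathbb T$ as the complement of a normal crossing divisor, and a proper map $\pi:Y\to\RR_M$ extending $\Phi$. It is surjective, since its image is closed and dense.

The analytic set $\{(o,y):F(o)=\pi(y)\}$ is a countable union of complex manifolds and projects onto $O$. By Sard's theorem, the projection is a submersion at some point of one of them. Hence $F=\pi\circ G$ on some ball, with $G$ holomorphic. Shrink the ball so that $G$ maps into a chart in which $Y\setminus\mathbb T$ lies in the coordinate hyperplanes, and so that each coordinate of $G$ is either identically zero or nowhere zero. Replace the zero coordinates by a small $\eta\ne0$. The new map $G_\eta$ takes values in $\mathbb T$, and $\Phi\circ G_\eta\to F$ uniformly on a smaller ball.
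\end{proof}

\begin{lemma}\label{lem.cumulant}
Let $F(s;t,\tau)$ be nowhere zero and holomorphic in $(t,\tau)$ on a connected open subset of $\C^e\times\C$, with $F(\cdot\,;t,\tau)\in\RR_M$. At every point, the space
\begin{equation}
\mathcal J=\spn\{\,m(s)\,\partial_\tau^a\partial_t^\alpha\log F:\ m\text{ a monomial},\ \deg m+|\alpha|\le\ell,\ 1\le a\le\ell+1\}
\end{equation}
has dimension at most $(M+1)(\ell+2)(\ell+1)^{q-1}B(\nu,\ell)$.
\end{lemma}

\begin{proof}
First suppose that the weights are holomorphic and nonzero. Locally, $\log F=\sum_{j=0}^M\varphi_j(\theta_j)$, where $\theta_j\in\C^{q-1}$ is affine in $s$ with coefficients holomorphic in $(t,\tau)$. Here $\varphi_0$ is linear, and $\varphi_j(\theta)=\log(1+\sum_{h=1}^{q-1}e^{\theta_h})$ for $j\ge1$. The derivatives of $\varphi_j$ are the cumulants of the $j$-th hidden spin. By the chain rule,
\begin{equation}
\partial_t^\alpha\log F=\sum_{j=0}^M\sum_{|\beta|\le|\alpha|}p_{j\alpha\beta}(s;t,\tau)\,(\partial^\beta\varphi_j)(\theta_j),
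\end{equation}
where $p_{j\alpha\beta}$ has degree at most $|\alpha|$ in $s$. Differentiating $p_{j\alpha\beta}$ in $\tau$ does not raise this degree. By the Leibniz rule, $\mathcal J$ therefore lies in the span of the products of polynomials of degree at most $\ell$ with the functions
\begin{equation}
\partial_\tau^{a}\big[(\partial^\beta\varphi_j)(\theta_j)\big],\qquad 0\le j\le M,\quad 0\le a\le\ell+1,\quad|\beta|\le\ell .
\end{equation}
Counting these functions gives the bound.

The bound says that certain minors of a matrix of derivatives vanish. For general $F$, they vanish on a ball by Lemma~\ref{lem.lift}, because uniform convergence of holomorphic functions implies convergence of their derivatives. By the identity theorem they vanish everywhere.
\end{proof}

\begin{theorem}\label{thm.root}
Let $u(s;t)$ and $E(s;t)\ne0$ be holomorphic for $t$ in a ball of $\C^e$, and let $\mu$ be a positive integer. Suppose that $F=E(s;t)\,(\tau-u(s;t))^\mu$ lies in $\RR_M$ for all such $t$ and all $\tau\in\C$. Put
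\begin{equation}
U_t=\spn\{1,\ s_1,\ldots,s_\nu,\ \partial_{t_1}u,\ldots,\partial_{t_e}u\}.
\end{equation}
Then for every $t$ and $\ell$,
\begin{equation}\label{eq.rootbound}
\dim U_t^{\ell}\le4(\ell+1)^{q+1}(M+1)\,B(\nu,\ell).
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem.cumulant} applies on the connected set where $\tau\ne u(s;t)$ for all $s$. Fix a point of this set with the given $t$. For $|\alpha|=j\le\ell$,
\begin{equation}
\partial_t^\alpha\partial_\tau\log F=\frac{\mu\,j!\,(\partial_tu)^\alpha}{(\tau-u)^{j+1}}+\sum_{i=1}^{j}\frac{b_i(s;t)}{(\tau-u)^i},
\end{equation}
where $(\partial_tu)^\alpha=\prod_i(\partial_{t_i}u)^{\alpha_i}$ and the $b_i$ do not depend on $\tau$. The operator $\prod_{i=1}^j\big((\tau-u)\partial_\tau+i\big)$ annihilates the sum and multiplies the first term by a nonzero constant. This operator is a linear combination, with constant coefficients, of $(\tau-u)^a\partial_\tau^a$ for $0\le a\le j$. Hence
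\begin{equation}
(\partial_tu)^\alpha\in\spn\{(\tau-u)^{j+1+a}\,\partial_\tau^{a+1}\partial_t^\alpha\log F:\ 0\le a\le j\}.
\end{equation}
The space $U_t^\ell$ is spanned by the functions $m(s)(\partial_tu)^\alpha$ with $\deg m+|\alpha|\le\ell$. It is therefore contained in $\sum_{b=1}^{2\ell+1}(\tau-u)^b\mathcal J$, and Eq.~\eqref{eq.rootbound} follows.
\end{proof}

\begin{corollary}\label{cor.pairs}
Let $p$ be even. For $1\le a\le p$, let $\gamma_a$ be a function of two bits with $\gamma_a(1,1)-\gamma_a(1,0)-\gamma_a(0,1)+\gamma_a(0,0)\ne0$. Suppose that, for some positive integer $\mu$, the function
\begin{equation}\label{eq.hard}
\Big(\sigma-\sum_{a=1}^p\lambda_a\gamma_a(x_a,y_a)\Big)^{\mu},\qquad x,y\in\{0,1\}^p,
\end{equation}
lies in $\RR_M$ for all $\sigma\in\C$ and $\lambda\in\C^p$. Then $M+1\ge c\,2^{p/6}$, where $c>0$ depends only on $q$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm.root} with $t=\lambda$, $\tau=\sigma$ and $\ell=p/2$. The space $U_t$ contains $x_a$, $y_a$ and $x_ay_a$. Choosing $p/2$ indices $a$, and one of these three monomials for each, gives
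\begin{equation}
\dim U_t^{\ell}\ge\binom p{p/2}3^{p/2}\ge\frac{(2\sqrt3)^p}{p+1}.
\end{equation}
By Eq.~\eqref{eq.entropy}, $B(2p,p/2)\le(16/3^{3/2})^p$. Thus $M+1\ge(9/8)^p/[4(p+1)^{q+2}]$, and $(9/8)^6>2$.
\end{proof}

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section*{B. Clustered Correlator States}

In this appendix we prove Theorem~\ref{thm.main}. Part (a) follows from Property~\ref{prop.basic}, since $\binom N2+N\le N^2$. Let $k\ge2$. The proof of part (b) has four steps:
\begin{enumerate}
\item Follow a zero of $P_n$ when small clusters of particles are added (Lemma~\ref{lem.follow}).
\item Show that some zero moves, and that separated clusters act additively at leading order (Lemma~\ref{lem.move}).
\item Show that two merging clusters do not act additively (Lemma~\ref{lem.nonadd}).
\item Obtain Eq.~\eqref{eq.hard} as a limit of lattice states.
\end{enumerate}

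\subsection*{Nodes and Clusters}

The case $n'=k$ of Eq.~\eqref{eq.cluster} reads
\begin{equation}\label{eq.collapse}
P_{k+n}(w,\ldots,w,z)=P_n(z)\prod_{i=1}^n(w-z_i)^r .
\end{equation}
By induction, $P_n\ne0$ and $\deg P_n=rn(n-k)/(2k)$. In particular, $P_{2k}$ is not constant. Since $k\ge2$, Eq.~\eqref{eq.collapse} also shows that no difference $z_i-z_j$ divides $P_n$. An irreducible factor of $P_n$ is homogeneous and translation invariant, so it involves at least three variables.

Let $\mu$ be the least multiplicity of an irreducible factor of any $P_n$. Every zero of $\tau\mapsto P_n(\tau,\xi)$, with $\xi\in\C^{n-1}$, then has order at least $\mu$. We call $(u_0,\xi)$ a \emph{node} if $u_0$ is a zero of order exactly $\mu$. If $Q$ is a factor of multiplicity $\mu$ that depends on $\tau$, a generic point of $Q=0$ is a node. By symmetry such a factor exists.

A \emph{cluster} is a set of $n'\in\{k,2k\}$ points $w+\epsilon\zeta_i$ with $P_{n'}(\zeta)\ne0$. We call $w$ its center, $\zeta$ its shape and $\epsilon$ its scale. When clusters are added to a node, their centers are always taken distinct from each other and from the coordinates of the node.

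\begin{lemma}\label{lem.follow}
Add clusters of sizes $n_1,\ldots,n_p$ to a node $(u_0,\xi)$ of $P_n$, and put
\begin{equation}
G(\tau,\epsilon)=\prod_a\epsilon_a^{-\deg P_{n_a}}\;P_{n+\sum_an_a}(\tau,\xi,w_1+\epsilon_1\zeta^1,\ldots,w_p+\epsilon_p\zeta^p).
\end{equation}
Near $(u_0,0)$ we have $G=(\tau-u(\epsilon))^\mu E(\tau,\epsilon)$, where $u(0)=u_0$, $E\ne0$, and $u,E$ are holomorphic, also in the centers and shapes. Setting $\epsilon_a=0$ gives the same $u$ as omitting cluster $a$. If all $\epsilon_a$ are nonzero, then $u(\epsilon)$ and the remaining coordinates form a node.
\end{lemma}

\begin{proof}
Applying Eq.~\eqref{eq.cluster} to one cluster at a time shows that $G$ is a polynomial and
\begin{equation}\label{eq.G0}
G(\tau,0)=P_n(\tau,\xi)\prod_a\Big[P_{n_a}(\zeta^a)\prod_{z\in(\tau,\xi)}(w_a-z)^{rn_a/k}\Big]\prod_{a<b}(w_a-w_b)^{rn_an_b/k}.
\end{equation}
This has a zero of order exactly $\mu$ at $u_0$. By Rouch\'e's theorem, $G(\cdot,\epsilon)$ has $\mu$ zeros near $u_0$ for small $\epsilon$, counted with multiplicity. If all $\epsilon_a\ne0$, each of them has order at least $\mu$, so they coincide. By continuity they coincide for all small $\epsilon$. Their mean $u(\epsilon)$ is given by a contour integral and is holomorphic. By Eq.~\eqref{eq.cluster}, setting $\epsilon_a=0$ differs from omitting the cluster only by a factor that does not vanish near $(u_0,0)$.
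\end{proof}

Let $m\ge1$ be the least order of vanishing of $u(\epsilon)-u_0$ at $\epsilon=0$, taken over all nodes of all $P_n$ and over all single clusters.

\begin{lemma}\label{lem.move}
The order $m$ is finite. For any node and any clusters,
\begin{equation}\label{eq.additive}
u(\epsilon)=u_0+\sum_a\Gamma_a\epsilon_a^m+\mathcal O(|\epsilon|^{m+1}),
\end{equation}
where $\Gamma_a$ is the coefficient of $\epsilon_a^m$ when cluster $a$ is added alone.
\end{lemma}

\begin{proof}
Suppose that no cluster moves any node. Let $Q$ be an irreducible factor of $P_n$ of multiplicity $\mu$ that depends on $\tau$. Adding a cluster of size $k$ to the generic points of $Q=0$, we find that $P_{n+k}$ vanishes on an open subset of $\{Q=0\}\times\C^k$, to order exactly $\mu$ in $\tau$. So $Q$ is also a factor of $P_{n+k}$ of multiplicity $\mu$. By induction, $Q$ divides $P_{\tilde n}$ for all $\tilde n\ge n$, and by symmetry so do all its relabelings. If $Q$ involves $e\ge3$ variables, this gives $\deg P_{\tilde n}\ge\binom{\tilde n}e$, which contradicts $\deg P_{\tilde n}=\mathcal O(\tilde n^2)$. Hence $m$ is finite.

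Now fix $a$, and give the other clusters small nonzero scales. By Lemma~\ref{lem.follow}, they can be regarded as part of a larger node. The minimality of $m$ shows that $u(\epsilon)-u(\epsilon)|_{\epsilon_a=0}$ is divisible by $\epsilon_a^m$. Thus in each monomial of the Taylor series of $u$, every exponent is either $0$ or at least $m$. Monomials involving two clusters have degree at least $2m\ge m+1$, which proves Eq.~\eqref{eq.additive}.
\end{proof}

Fix a node $(u_0,\xi)$, with $n_0$ coordinates, and a center $w_*$ at which the order $m$ is attained. Let $\Gamma^{(k)}$ and $\Gamma^{(2k)}$ be the coefficients of $\epsilon^m$ for one cluster centered at $w_*$, regarded as functions of the shape. They are symmetric and holomorphic, on $\C^k$ and on $\{P_{2k}\ne0\}$ respectively. They do not both vanish identically.

\begin{lemma}\label{lem.nonadd}
There are $\zeta,\zeta'\in\C^k$ with $P_{2k}(\zeta,\zeta')\ne0$ and
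\begin{equation}\label{eq.nonadd}
\Gamma^{(2k)}(\zeta,\zeta')\ne\Gamma^{(k)}(\zeta)+\Gamma^{(k)}(\zeta').
\end{equation}
\end{lemma}

\begin{proof}
Suppose that equality always holds. Then $\partial_{\zeta_1}\partial_{\zeta'_1}\Gamma^{(2k)}=0$. By symmetry all mixed second derivatives of $\Gamma^{(2k)}$ vanish, and hence so do those of $\Gamma^{(k)}$. Being symmetric, $\Gamma^{(k)}(\zeta)=\sum_ig(\zeta_i)$ for some function $g$. By Eq.~\eqref{eq.collapse}, $k$ coincident particles do not move the zero, so $kg(t)=\Gamma^{(k)}(t,\ldots,t)=0$ for all $t$. Then both $\Gamma^{(k)}$ and $\Gamma^{(2k)}$ vanish identically, a contradiction.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm.main}(b)}

Let $\Pi_w$ be the function in Eq.~\eqref{eq.state} with $J=1$. Its entries are polynomials in $w$, defined also when positions coincide. For a given $M$, put $M'=M+\binom N2$ and
\begin{equation}
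Z=\{w\in\C^N:\Pi_w\in\RR_{M'}\}.
\end{equation}
By Property~\ref{prop.basic}, $Z$ is an algebraic set, and it contains every $w$ such that $\MM(\psi_w)\le M$ for some $J$. It suffices to show that $Z=\C^N$ forces $M$ to be at least the right side of Eq.~\eqref{eq.main}. So assume $Z=\C^N$.

Let $p$ be the largest even integer with $n_0+2kp\le\min(n,N-n)$. We may assume $p\ge2$, since otherwise the bound is trivial for small $c$. Take $\zeta,\zeta'$ from Lemma~\ref{lem.nonadd}. By continuity, Eq.~\eqref{eq.nonadd} also holds at $p$ distinct centers $v_1,\ldots,v_p$ close to $w_*$. We assign positions to the sites, and occupations depending on $2p$ bits $x_a,y_a$, as follows.
\begin{enumerate}
\item There are $n_0$ occupied sites at $(\tau,\xi)$.
\item For each $a$, there are $k$ sites at $v_a+\epsilon_a\zeta$ with occupation $x_a$, and $k$ sites at $v_a+\epsilon_a\zeta'$ with occupation $y_a$.
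\item For each $a$, there is a group of $k$ coincident sites with occupation $1-x_a$, and another with occupation $1-y_a$.
\item The other $n-n_0-2kp$ particles occupy groups of $k$ coincident sites. The remaining $N-n-2kp$ sites are empty.
\end{enumerate}
The groups in items 3 and 4 sit at fixed distinct points, away from $u_0$, $\xi$ and the $v_a$. The particle number is $n$ for all values of the bits. By Property~\ref{prop.basic}, the resulting function $\Pi(x,y)$ lies in $\RR_{M'}$.

By Eq.~\eqref{eq.collapse}, the groups contribute only a Jastrow factor in the bits. What is left is the polynomial of Lemma~\ref{lem.follow}, where the cluster at $v_a$ is absent or has shape $\zeta$, $\zeta'$ or $(\zeta,\zeta')$, according to $(x_a,y_a)$. The omitted powers of the scales are $\prod_a\epsilon_a^{x_ay_a\deg P_{2k}}$, which is also a Jastrow factor. Therefore
\begin{equation}
\Pi(x,y)=J'(x,y)\,\big(\tau-u_{x,y}(\epsilon)\big)^\mu\,\frac{E_{x,y}(\tau,\epsilon)}{E_{x,y}(u_0,0)}
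\end{equation}
for small nonzero $\epsilon_a$, where $J'$ is a Jastrow factor depending on $\tau$ and $\epsilon$. Here we included $E_{x,y}(u_0,0)$ in $J'$. It is a Jastrow factor by Eq.~\eqref{eq.G0} with $n_a=k(x_a+y_a)$. It follows that $\Pi/J'\in\RR_{M''}$, with $M''=M'+\binom{2p}2$.

Given $\sigma\in\C$ and nonzero $\lambda_a$, set $\tau=u_0+\eta^m\sigma$ and $\epsilon_a=\eta\lambda_a^{1/m}$. By Eq.~\eqref{eq.additive},
\begin{equation}
\lim_{\eta\to0}\eta^{-m\mu}\,\Pi/J'=\Big(\sigma-\sum_a\lambda_a\gamma_a(x_a,y_a)\Big)^\mu ,
\end{equation}
where $\gamma_a(x_a,y_a)$ is the coefficient $\Gamma_a$ of the cluster at $v_a$, and $\gamma_a(0,0)=0$. Since $\RR_{M''}$ is closed, it contains this function for all $\sigma$ and $\lambda$. Eq.~\eqref{eq.nonadd} is the hypothesis on $\gamma_a$ in Corollary~\ref{cor.pairs}. Hence $M+N^2\ge M''+1\ge c\,2^{p/6}$. Finally, $p\ge(\min(n,N-n)-n_0)/(2k)-2$, and $n_0$ depends only on the family. This proves Eq.~\eqref{eq.main}. \hfill$\square$

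\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}
\section*{C. Lower Bound from the Nodal Rank}

In this appendix we prove Theorem~\ref{thm.nodal}. The rank of a Hessian at a zero was used for a different lower bound by Mignon and Ressayre \cite{MR}. We first extend the count in Corollary~\ref{cor.pairs} from disjoint pairs to an arbitrary invertible coupling matrix.

\begin{lemma}\label{lem.count}
Let $p$ be a sufficiently large multiple of $24$, let $H$ be any invertible $p\times p$ matrix, and put $v=Hy$. The space $U=\spn\{1,x_i,y_i,x_iv_i\}$ of functions of $x,y\in\{0,1\}^p$ satisfies
\begin{equation}
\dim U^{p/4}\ge\frac{(12/7)^{p/12}}{2(p+1)^2}\,B(2p,p/4).
\end{equation}
\end{lemma}

\begin{proof}
Put $e=p/8$. The monomials $v^\alpha$ with $|\alpha|\le e$ span all polynomials of degree at most $e$ in $y$. Choose a basis among them. It has at least $\binom pe$ elements. Exactly $\binom pj\binom ej$ monomials of degree at most $e$ involve $j$ variables, so at most $2^{p(h(1/12)+1/8)}$ involve $p/12$ or fewer. Since $h(1/12)+1/8<0.539$ and $h(1/8)>0.543$, for large $p$ at least $\frac12\binom pe$ basis monomials involve more than $p/12$ variables.

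Take such a monomial $v^\alpha$, with set of variables $I$ and $j=|I|\le e$. Let $S\subset\{1,\ldots,p\}$ satisfy $|S\setminus I|=e$. Then $v^\alpha\prod_{i\in S}x_i$ lies in $U^{2e}$, because each $x_i$ with $i\in I$ can be paired with a factor $v_i$. These functions are linearly independent as $\alpha$ and $S$ vary. For each $\alpha$, the number of sets $S$ is
\begin{equation}
2^j\binom{p-j}e=2^j\binom pe\prod_{i=0}^{j-1}\Big(1-\frac e{p-i}\Big)\ge\Big(\frac{12}7\Big)^j\binom pe .
\end{equation}
So $\dim U^{2e}\ge\frac12(12/7)^{p/12}\binom pe^2$. By Eq.~\eqref{eq.entropy}, $B(2p,2e)\le(p+1)^2\binom pe^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.nodal}]
We may assume that $\rho=\rho(\Psi)$ is large. Suppose that $g\Psi\in\RR_M$ for a set of $g\in U(d)^N$ of positive measure. The equations of $\RR_M$ are polynomial in the entries of the $g_i$. They therefore hold on all of $U(d)^N$, and hence for all complex matrices $g_i$, singular ones included.

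The form $f$ in Eq.~\eqref{eq.form} has no repeated factor, so the points with $\nabla f\ne0$ are dense in $\{f=0\}$. We can thus attain the nodal rank at a point $\phi$ where $f$ has a nonzero derivative at some site $l$, in some direction $\chi_l$. Remove $l$ from $A\cup B$ if it belongs to this set. Let $\chi_i$ be the directions at the other sites of $A\cup B$, and restrict $f$ to $\phi_i+z_i\chi_i$ and $\phi_l+\tau\chi_l$. Since $f$ is affine in $\tau$,
\begin{equation}
f=E(z)\,(\tau-u(z)),\qquad E(0)\ne0,\quad u(0)=0.
\end{equation}
On $\tau=u$ we have
\begin{equation}\label{eq.hess}
\partial_i\partial_jf=-E\,\partial_i\partial_ju-\partial_iE\,\partial_ju-\partial_iu\,\partial_jE .
\end{equation}
Hence $(\partial_i\partial_ju(0))_{i\in A,j\in B}$ has rank at least $\rho-3$. Choose an invertible $p\times p$ submatrix $H$, with $p$ a multiple of $24$ and $p\ge\rho-26$. Shrink $A$ and $B$ to its rows and columns, and set the other $z_i$ to zero.

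For $i\in A\cup B$, let the first two rows of $g_i$ be $\phi_i$ and $\phi_i+t_i\chi_i$. Let the first row of $g_l$ be $\phi_l+\tau\chi_l$, and that of every other $g_i$ be $\phi_i$. Restricting the spins to these rows shows that $s\mapsto f(\tau,(s_it_i)_i)$ lies in $\RR_M$. So Theorem~\ref{thm.root} applies for small $t$.

Write $s=(x,y)$ according to $A$ and $B$, and take $t=0$ on $A$ and $t=\eta$ on $B$. For $i\in A$, the space $U_t$ contains
\begin{equation}
\eta^{-1}x_i\big[\partial_iu(0,\eta y)-\partial_iu(0,0)\big],
\end{equation}
which tends to $x_i(Hy)_i$ as $\eta\to0$. Rank cannot increase in a limit, so the space $U$ of Lemma~\ref{lem.count} obeys Eq.~\eqref{eq.rootbound}. This gives $M+1\ge(12/7)^{p/12}/[8(p+1)^{q+3}]$. Since $(12/7)^{1/12}>2^{1/16}$, the theorem follows.
\end{proof}

\setcounter{equation}{0}
\renewcommand{\theequation}{D.\arabic{equation}}
\section*{D. Nodal Ranks of Chiral Boson States and MPS}

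In this appendix we prove the three parts of Theorem~\ref{thm.examples}. Invertible one-spin factors do not change the nodal rank.

\subsection*{Chiral Boson States}

Put $\gamma=4\alpha$, $p=\lfloor N/4\rfloor$ and $x_i=-\cot[\pi(i-\frac12)/N]$, so that $x_1<\cdots<x_N$. Up to one-spin factors, a set $S$ of $N/2$ occupied sites has amplitude $\prod_{i<j\in S}|x_i-x_j|^\gamma$. Let $C=\{1,\ldots,N/2-1\}$. Take $(\phi_l(0),\phi_l(1))=(c_l,1)$ for $l\in C$, and $\phi_i=(1,0)$ elsewhere. Then $f=0$, since too few sites can be occupied.

For $i,j\notin C$, differentiate in the direction $(0,1)$. The contributing sets are $(C\setminus\{l\})\cup\{i,j\}$. After rescaling the rows, the columns and the arbitrary constants $c_l$, the Hessian is
\begin{equation}
H_{ij}=\sum_{l\in C}c_l\,|v_l(i)-v_l(j)|^\gamma,\qquad v_l(i)=\frac1{x_i-x_l}.
\end{equation}
We choose $A$ and $B$ of size $p$ outside $C$, and distinguish three cases.

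\emph{1. $\gamma$ is not an integer.} Keep one $c_l$ and put $A$ to the left of $B$. Then $H_{ij}=(a_i-b_j)^\gamma$, with distinct $a_i$ lying above distinct $b_j$. A nontrivial combination $\sum_{j=1}^p\beta_j(a-b_j)^\gamma$ has at most $p-1$ zeros in $a>\max b_j$. Indeed, dividing by $(a-b_p)^\gamma$ and differentiating gives a nonvanishing factor times a combination of $p-1$ terms with exponent $\gamma-1$, so the claim follows from Rolle's theorem by induction. Hence $H$ has rank $p$.

\emph{2. $\gamma\ge2$ is an integer.} Again put $A$ to the left of $B$, so that the absolute values can be dropped. Set $K=\lfloor p/(\gamma-1)\rfloor$ of the $c_l$ equal to one and the others to zero. Expand $H$ into terms $v_l(i)^av_l(j)^{\gamma-a}$. The $K(\gamma-1)$ functions $v_l^a$ with $1\le a<\gamma$ are linearly independent on any $p$ points, because the numerator of a nontrivial combination has degree less than $K(\gamma-1)$. These terms therefore form a matrix of rank $K(\gamma-1)$. The terms with $a=0,\gamma$ have total rank at most two. So $H$ has rank at least $p-\gamma$.

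\emph{3. $\gamma=1$.} Keep one $c_l$, and interlace $A$ and $B$ so that the values of $v_l$ satisfy $b_1<a_1<b_2<\cdots<a_p$. Then $|a_i-b_j|=2\max(a_i-b_j,0)-(a_i-b_j)$ is an invertible triangular matrix plus a matrix of rank at most two. So $H$ has rank at least $p-2$. \hfill$\square$

\subsection*{AKLT State}

Here $f=\Tr(X_1\cdots X_N)$, where the $X_i$ are arbitrary traceless $2\times2$ matrices. Let $N$ be odd and take all $X_i=\sigma^3$, so that $f=0$. Let $A$ be the odd sites below $N$, with direction $\sigma^+$, and $B$ the even sites, with direction $\sigma^-$. Evaluating the trace gives $\partial_i\partial_jf=\mathrm{sgn}(j-i)$. This square matrix has $+1$ on and above the diagonal and $-1$ below it, so it has full rank $(N-1)/2$. For even $N$, take $X_{N-1}=\sigma^1$ and $X_N=\sigma^2$. Their product is proportional to $\sigma^3$, which reduces the computation to $N-1$ sites. \hfill$\square$

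\subsection*{Normal MPS}

Now $f=\Tr\prod_iT(\phi_i)$, with $T(\phi)=\sum_s\phi(s)T^s$. We first allow all $d$ coordinate derivatives at each site. Passing to one derivative per site, first in the rows and then in the columns, divides the rank by at most $d^2$.

\emph{1. Irreducible factors.} Write $f=f_1\cdots f_m$ with irreducible $f_c$. The factors depend on disjoint sets of sites. By translation invariance, these sets are the residue classes modulo $m$, and $m$ divides $N$. For $N\ge2L$, the Schmidt rank between the two halves of the ring is $D^2>1$, so $m\ne N$. Then every class meets both halves, and $2^m\le D^2$. Reserve $D^2$ consecutive sites. For each $c$, choose a coordinate $\tau_c$ at a reserved site on which $f_c$ depends, and write $f_c=E_c(\tau_c-u_c)$ with $E_c=\partial f_c/\partial\tau_c$.

\emph{2. One window.} A \emph{window} consists of $2K+1$ consecutive blocks of $L$ unreserved sites, where $K=D^2\,3^{3D^2+3}$. Assign the even blocks to $A$ and the odd blocks to $B$. Let $x$ denote the coordinates in the even blocks, and $X_1,\ldots,X_K$ the matrix products over these blocks. We consider vector fields $\xi$ in the variables $x$, with coefficients in the field $\C(x)$.

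The products over each odd block span all matrices, so $f$, as a function of the other variables, determines $X_1\otimes\cdots\otimes X_K$. Hence $\partial_\xi f\in\C(x)f$ implies $\partial_\xi X_b\in\C(x)X_b$ for every $b$. No $X_b$ is constant up to scale, because its values span all matrices and $D\ge2$. The $X_b$ depend on disjoint variables, so these $\xi$ form a subspace of codimension at least $K$.

Fix $c$, let $y$ denote all coordinates other than $x$ and $\tau_c$, and let $\rho_c$ be the generic rank of $\partial_x\partial_yu_c$. For generic $x$, the map $y\mapsto\nabla_xu_c$ has an irreducible image of dimension $\rho_c$. The closure of this image is unchanged if we let only $\rho_c$ suitable coordinates of $y$ vary and fix the others generically. On this slice, the components of $E_c^2\nabla_xu_c$ are polynomials of degree at most two in each variable. They therefore span a space of dimension at most $3^{\rho_c}$, and the $\xi$ with $\partial_\xi u_c=0$ have codimension at most $3^{\rho_c}$.

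For such $\xi$ we have $E_c\,\partial_\xi f_c=f_c\,\partial_\xi E_c$. The polynomial $f_c$ is irreducible in $\C(x)[y,\tau_c]$ and does not divide $E_c$, so it divides $\partial_\xi f_c$. Comparing degrees gives $\partial_\xi f_c\in\C(x)f_c$. If this holds for all $c$, then $\partial_\xi f\in\C(x)f$. Thus $\sum_c3^{\rho_c}\ge K$, and $\rho_c\ge3D^2+3$ for some $c$.

By Eq.~\eqref{eq.hess}, $\partial_x\partial_yf$ has rank at least $\rho_c-2$ at a generic point of $f_c=0$. The second derivatives between the window and its complement have rank at most $D^2$, since $f$ is the trace of a product of one matrix from each. Hence the $A\times B$ Hessian inside the window has rank at least $2D^2+1$.

\emph{3. Many windows.} There are $\Omega(N)$ disjoint windows, and a fraction at least $1/D^2$ of them share the same $c$. Take a generic point of the irreducible hypersurface $f_c=0$, and add these windows to $A$ and $B$ one at a time. Each adds a diagonal block of rank at least $2D^2+1$ and two off-diagonal blocks of rank at most $D^2$. The total rank therefore grows by at least one at each step, so it is $\Omega(N)$. \hfill$\square$

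\setcounter{equation}{0}
\renewcommand{\theequation}{E.\arabic{equation}}
\section*{E. Generic Local Hamiltonians}

In this appendix we prove Theorem~\ref{thm.ham}. Let $\mathcal H$ be the complex vector space of operators $\sum_ih_{i,i+1}$, and put $\chi(E,H)=\det(E-H)$.

We first show that $\chi$ is irreducible as a polynomial on $\C\times\mathcal H$. The connected group $GL_2(\C)^N$ acts on $\mathcal H$ by conjugation and preserves $\chi$. It therefore preserves each irreducible factor, normalized to be monic in $E$. On the operators $\sum_ib_i\sigma_i^3$, such a factor is a product of some of the $2^N$ linear forms $E-\sum_i\pm b_i$. Conjugation by $\sigma_i^1$ reverses the sign of $b_i$, so all of these forms occur. Hence the factor is $\chi$ itself.

Thus $\Sigma=\{\chi=0,\ \partial_E\chi\ne0\}$ is irreducible, of dimension $\dim\mathcal H$. At each of its points the eigenvector spans the columns of the adjugate of $E-H$. The points whose eigenvector lies in $\RR_M$ therefore form a closed algebraic subset $\Sigma_M$.

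For even $N$, the ground state of the XX ring is nondegenerate \cite{LSM} and is given by Eq.~\eqref{eq.boson} with $\alpha=\frac14$ \cite{CiracSierra}. Conjugate this Hamiltonian by a generic local unitary. By Theorems~\ref{thm.nodal} and \ref{thm.examples}(a), we obtain a point of $\Sigma\setminus\Sigma_M$ whenever $M<c\,2^{N/64}-1$. Hence $\dim\Sigma_M<\dim\mathcal H$, and the projection of $\Sigma_M$ lies in a proper algebraic subset of $\mathcal H$. So do the operators with a repeated eigenvalue. The Hermitian operators are a real form of $\mathcal H$, so these subsets meet them in a set of measure zero. Outside this set, no eigenvector lies in $\RR_M$. \hfill$\square$

\end{document}
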